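\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,dsfont}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\veps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\id}{\mathds{1}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Rank}{\mathsf{Rank}}
\newcommand{\SR}{\mathsf{SR}}
\newcommand{\TTNS}{\mathsf{TTNS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Exact quantum memory bounds for testing rank\\ and algebraic properties with one-sided error}
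\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test with one-sided error may reject a quantum state only when it is certain that the state lacks the property being tested. We ask how much quantum information such a test must carry from one copy of the state to the next, when classical memory and the processing of each copy are unrestricted. For the property of having rank at most $r$, in any dimension greater than $r$, we prove that the least possible dimension of the memory is exactly the Fibonacci number $F_{r+2}$. With a smaller memory no state can ever be rejected, however many copies are used. For pure states, we show that a single qubit of memory suffices to test any property defined by homogeneous polynomial equations in the amplitudes, using $O(1/\veps^2)$ copies at distance $\veps$, with a constant depending on the property. For irreducible properties, adaptive joint measurements on a bounded number of copies reach this rate if and only if the property has no singular points. Finally, we test tree tensor network states of bond dimension $r$ on $n$ sites with one-sided error and only $r$ qubits of memory. For trees of bounded degree and physical dimension $d$, this takes $\mathrm{poly}(r,d)\,n^2\log n/\veps^2$ copies.
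\end{abstract}

\section{Introduction}
Several basic tests in quantum information have \textit{one-sided error}: they accept every state with the property, so that a rejection is conclusive. Examples include the product test~\cite{HM13}, the rank test~\cite{OW15}, and the test for matrix product states (MPS)~\cite{SW22}. Lovitz and Lowe~\cite{LL24} extended the last of these to tree tensor network states (TTNS). They showed that $O(nr^2/\veps^2)$ copies suffice to test for bond dimension $r$ on $n$ sites at trace distance $\veps$, and that this is nearly optimal once $r\geq 2+\log n$. Wang~\cite{Wan26} has since obtained a comparable lower bound for two-sided error.

The optimal rank and TTNS tests measure all of their copies jointly, which is a serious obstacle when each copy is a many-body system. For this reason, Ref.~\cite{LL24} also considered tests that measure a few copies at a time and keep only classical information between rounds. The conclusions there are discouraging. At least $r+1$ copies must be measured together, adaptivity does not help, and with blocks of this size the total number of copies is at least of order $n^{r-1}/\veps^{2r}$. In particular, while single-copy tomography decides any property with two-sided error, some coherence between copies is indispensable for a conclusive rejection.

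How much coherence is needed? We study this question for \textit{streaming} tests, which read the copies one by one and keep a quantum memory of dimension $M$ in between. Memories that stay coherent throughout an experiment have been used to estimate moments of a state with few registers~\cite{YS21}. Recent work bounds the number of copies they require for stabilizer and purity testing~\cite{AS26}, for estimating observables~\cite{TS26}, and for testing local unitary equivalence~\cite{Hie26}. Closest to our setting, Bene Watts et al.~\cite{BBC26} give a streaming procedure that prepares the antisymmetric state on the support of a rank-$r$ state from $O(r\log r/\lambda_{\min})$ copies. Antisymmetrization is also the natural way to certify that a rank exceeds $r$. After compressing each copy to $r+1$ dimensions, it uses a memory of dimension $\binom{r+1}{\lfloor (r+1)/2\rfloor}$. We will see that this is exponentially larger than necessary, and we find the exact optimum.

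\subsection{Summary of results}
Throughout, $r\geq 1$ is an integer, and $F_1=F_2=1$, $F_{j+2}=F_{j+1}+F_j$ are the Fibonacci numbers. Subscripts on $O(\cdot)$ and $\Omega(\cdot)$ list the parameters on which the hidden constant may depend. The streaming model is defined in Section~\ref{sec:model}. It charges only for the quantum system kept between copies.

\paragraph{The memory needed to test rank}
Let $\Rank(r)$ denote the set of density matrices on $\C^d$ of rank at most $r$. Our main result is the following.

\begin{theorem}[Fibonacci threshold]\label{thm:rank}
Let $d>r$.
\begin{enumerate}
\item If $M<F_{r+2}$, then a streaming test with memory dimension $M$ that accepts every state in $\Rank(r)$ with certainty accepts every state with certainty, regardless of the number of copies.
\item With memory dimension $F_{r+2}$, the property $\Rank(r)$ can be tested with one-sided error using $O_{r,d}(1/\veps)$ copies.
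\end{enumerate}
\end{theorem}

Thus the thresholds for $r=1,2,3,4,5$ are $2,3,5,8,13$, and asymptotically about $0.694\,r$ qubits are necessary and sufficient. As soon as the memory is large enough to reject anything, it attains the same dependence on $\veps$ as the best collective measurement~\cite{OW15}.

\paragraph{Testing varieties with one qubit}
The situation is different if the input is promised to be pure. Following~\cite{LL24}, we consider properties that are \textit{varieties}, meaning that they consist of the pure states on which some homogeneous polynomials in the amplitudes vanish. Bounded Schmidt-rank, bounded border rank, and the closure of any tensor network ansatz are examples.

\begin{theorem}[One qubit suffices for pure states]\label{thm:qubit}
Every variety $\calP$ of pure states can be tested with one-sided error by a streaming test with one qubit of memory, using $O_{\calP}(1/\veps^2)$ copies.
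\end{theorem}

The dependence on $\veps$ is optimal for every nonempty proper variety. If $\calP$ is irreducible and spans the Hilbert space, the qubit cannot be removed. Our next theorem shows that, for a singular variety, it also cannot be replaced by joint measurements on any fixed number of copies.

\begin{theorem}[Few-copy tests and singularities]\label{thm:few}
Let $\calP$ be a nonempty, proper, irreducible variety of pure states. Consider one-sided tests that measure $\ell$ copies at a time, adaptively, with no quantum memory between rounds.
\begin{enumerate}
\item If $\calP$ is smooth, then $O_{\calP}(1/\veps^2)$ copies suffice for some $\ell$ depending only on $\calP$.
\item If $\calP$ is singular and $\veps$ is below a constant depending only on $\calP$, then $\Omega_{\calP}(1/(\ell\veps^4))$ copies are necessary for every $\ell$.
\end{enumerate}
\end{theorem}

In the singular case, a test of this kind reaches the optimal rate only by measuring a constant fraction of all its copies at once.

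\paragraph{Testing trees with a small memory}
The constant in Theorem~\ref{thm:qubit} depends on the dimension of the Hilbert space, so many-body states need a separate argument. Let $\TTNS(G,r)$ be the set of pure states on the vertices of a tree $G$ whose Schmidt-rank across every edge is at most $r$.

\begin{theorem}[Testing trees with memory independent of $n$]\label{thm:ttns}
Let $G$ be a rooted tree on $n\geq 2$ vertices. Suppose every non-root vertex has at most $b$ children and physical dimension at most $d$, and put $D=dr^b$. Then $\TTNS(G,r)$ can be tested with one-sided error using $r$ qubits of memory and
\[
O\big(n^2D^5\log(nD)/\veps^2\big)
\]
copies. The memory dimension can be lowered to $F_{r+2}$ at the cost of $O_r(nD/\veps^2)$ further copies.
\end{theorem}

For MPS we have $D=dr$, so the bound is polynomial in all parameters. For instance, bond dimension two on $n$ qubits can be tested with a single qutrit of memory and $O(n^2\log n/\veps^2)$ copies. The few-copy test of~\cite{LL24} acts on $r+1$ entire copies at once and uses $O(n^r(r+1)!/\veps^{2r})$ copies in total, although that bound has the advantage of not depending on $d$ or $b$. Remark~\ref{rem:few} shows that bounding $d$ and $b$ does not rescue few-copy tests.

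The bounds in Theorem~\ref{thm:ttns} do not involve the physical dimension of the root. Among tests with this feature, the memory dimension $F_{r+2}$ is optimal already for $n=2$. In this case the property is $\SR(r)$, the set of bipartite pure states of Schmidt-rank at most $r$.

\begin{theorem}[The threshold for Schmidt-rank]\label{thm:sr}
Let $d\geq 64r$, $\veps\leq 1/2$ and $M<F_{r+2}$. Testing $\SR(r)$ on $\C^{2r}\otimes\C^d$ with one-sided error and memory dimension $M$ requires at least $\sqrt{d/r}/(2M)$ copies.
\end{theorem}

Suppose the second subsystem consists of $q$ qubits, and fix $r$ and $\veps\leq 1/2$. Raising the memory dimension from $F_{r+2}-1$ to $F_{r+2}$ then lowers the number of copies from at least $\Omega(2^{q/2})$ to a constant.

\subsection{Overview of techniques}
Fix a sequence of outcomes of a streaming test. Its amplitude is a multilinear form in the input vectors. Viewed as an MPS whose sites are the \textit{copies}, this form has bond dimension at most $M$. If a one-sided rank test rejects on these outcomes, the form vanishes whenever its arguments span at most $r$ dimensions. The heart of Theorem~\ref{thm:rank} is therefore to find the least bond dimension of a nonzero form with this vanishing property. For the determinant, Nisan~\cite{Nis91} showed that the bond dimensions are binomial coefficients. We need a bound for every such form, of any degree. Andrews and Forbes~\cite{AF22} study a question of this type for commutative polynomials and other measures of complexity.

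Our construction is Gaussian elimination on pairs of vectors. Each round of elimination inserts, between two neighbouring bond dimensions, their sum. The lower bound shows that such sums are unavoidable. We set as many arguments as possible equal to one vector $u$, keeping the free arguments as far to the right as possible. This lowers $r$ by one. Differentiating in $u$ then exhibits two neighbouring flattenings of the smaller form as the diagonal blocks of a triangular matrix inside one flattening of the original. For Theorem~\ref{thm:sr}, we isolate the part of each amplitude in which every copy meets a new direction of the large subsystem, and apply the same bound to it.

All of our streaming tests begin by estimating the state with single-copy measurements. The estimate is used only to choose a filter that magnifies a suspected violation, so a wrong estimate cannot cause a false rejection. The filter rarely succeeds, but a test with memory can wait for it, whereas a few-copy test needs several successes in the same round. For trees we choose the filters from the leaves upward, as in the MPS tomography of Cramer et al.~\cite{CPF10}. For a general variety we find a well-conditioned equation for the magnified variety and evaluate a multiple of it by $2\times 2$ triangular matrices. That last device is due to Saha, Saptharishi and Saxena~\cite{SSS09}, and similar arithmetic on amplitudes appears in quantum Bernoulli factories~\cite{JZS18}.

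\subsection{Open questions}
At memory dimension exactly $F_{r+2}$, our bound on the number of copies grows very rapidly with $r$, while at dimension $2^r$ it is polynomial. Where in between do polynomially many copies first suffice? We also do not know whether the factor $n^2$ in Theorem~\ref{thm:ttns} can be reduced to $n$ with the same memory.

Theorem~\ref{thm:sr} relies on one site of large dimension. For MPS on $n$ qubits, is memory dimension $F_{r+2}$ necessary for a one-sided test with $\mathrm{poly}(n)$ copies? Finally, it would be interesting to find the thresholds for other properties of the support of a mixed state.

\section{Preliminaries}
\subsection{Notation}
All spaces are complex and finite-dimensional. We write $[N]=\{1,\dots,N\}$, use $\preceq$ for the positive semidefinite order and $\norm{\cdot}_{\mathrm F}$ for the Frobenius norm, and let $\Pi_U$ be the orthogonal projector onto a subspace $U$. Scalars in operator inequalities stand for multiples of the identity. Distances between states are trace distances, so unit vectors $\psi,\phi$ are at distance $\sqrt{1-|\langle\psi|\phi\rangle|^2}$. A state is \textit{$\veps$-far} from a property if its distance from every member is at least $\veps\in(0,1]$. To \textit{test a property with one-sided error} is to accept its members with certainty and to reject $\veps$-far states with probability at least $2/3$. For a property of pure states, the input is promised to be pure.

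\subsection{Streaming tests}\label{sec:model}
\begin{definition}
An $N$-copy \textit{streaming test} on $\calH$ with \textit{memory dimension} $M$ starts with its memory in the state $\ket{1}\in\C^M$. In step $t$, having seen outcomes $x_1,\dots,x_{t-1}$, it applies to the memory and the $t^{\text{th}}$ copy an instrument with finitely many Kraus operators
\[
K_{x_1\dots x_t}\colon \C^M\otimes\calH\to\C^M,\qquad \sum\nolimits_{x_t}K_{x_1\dots x_t}^\dag K_{x_1\dots x_t}=\id .
\]
The verdict is a function of the \textit{record} $x=(x_1,\dots,x_N)$.
\end{definition}

Random choices, discarding a subsystem, and a final measurement of the memory can all be absorbed into the instruments. Any contraction $\C^M\otimes\calH\to\C^M$ can be completed to an instrument, whose other outcomes we regard as failure. A \textit{filter} is a contraction $L$ applied to the incoming copy alone. On input $\rho$ it succeeds with probability $\Tr(L\rho L^\dag)$ and produces a state proportional to $L\rho L^\dag$. When it fails, the copy is discarded and the memory is left untouched.

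For a fixed record, let $A_t(v)=K_{x_1\dots x_t}(\id\otimes\ket{v})$. This is an $M\times M$ matrix that depends linearly on $v\in\calH$. On input $v_1\otimes\dots\otimes v_N$, the record occurs with probability
\begin{equation}\label{eq:record}
\norm{A_N(v_N)\cdots A_1(v_1)\ket{1}}^2 .
\end{equation}

\subsection{Multilinear forms and rank witnesses}
Let $T\colon V^N\to\C$ be a multilinear form. For $0\leq t\leq N$, let $w_t(T)$ be the rank of $T$ as a bilinear form on $V^{\otimes t}\times V^{\otimes(N-t)}$. The \textit{width} of $T$ is $\max_t w_t(T)$. If $T\neq0$, then $w_0(T)=w_N(T)=1$ and every $w_t(T)$ is positive. Successive rank factorizations give the following standard fact (see, e.g.,~\cite{Nis91}).

\begin{fact}\label{fact:mps}
The form $T$ has width at most $M$ if and only if $T(v_1,\dots,v_N)=\bra{1}A_N(v_N)\cdots A_1(v_1)\ket{1}$ for some linear maps $A_t\colon V\to\C^{M\times M}$.
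\end{fact}

\begin{definition}
For an integer $r\geq 0$, an \textit{$r$-witness} is a nonzero multilinear form $T\colon V^N\to\C$, with $N\geq1$, that vanishes whenever its arguments span a space of dimension at most $r$.
\end{definition}

\section{Tests for rank and TTNS}\label{sec:upper}
In this section we prove Theorem~\ref{thm:ttns} and the second item of Theorem~\ref{thm:rank}.

\subsection{A witness of Fibonacci width}
\begin{lemma}\label{lem:construct}
For every $r\geq0$ there is an $r$-witness $T_r$ on $\C^{r+1}$ with $2^r$ arguments and width at most $F_{r+2}$.
\end{lemma}
\begin{proof}
We show by induction that, of any two consecutive numbers $w_{t-1}(T_r),w_t(T_r)$, the smaller is at most $F_{r+1}$ and the larger is at most $F_{r+2}$. For $r=0$ take $T_0(v)=v$.

For $r\geq1$, write vectors in $\C^{r+1}$ as $v=(\bar v,\alpha)$ with $\bar v\in\C^r$, and let $v\diamond v'=\alpha'\bar v-\alpha\bar v'$. With $m=2^{r-1}$, define
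\[
T_r(v_1,v_1',\dots,v_m,v_m')=T_{r-1}(v_1\diamond v_1',\dots,v_m\diamond v_m').
\]
This form is nonzero because $(z,0)\diamond(0,1)=z$. Suppose its arguments lie in a subspace $W$ of dimension at most $r$. If the last coordinate vanishes on $W$, then every $v_i\diamond v_i'$ is zero. Otherwise the vectors $(v_i\diamond v_i',0)=\alpha_i'v_i-\alpha_iv_i'$ lie in a proper subspace of $W$, so they span at most $r-1$ dimensions. In both cases $T_r$ vanishes, so it is an $r$-witness.

Clearly $w_{2i}(T_r)\leq w_i(T_{r-1})$. For the cut between $v_i$ and $v_i'$, expand
\[
T_r=\alpha_i'\,T_{r-1}(\dots,\bar v_i,\dots)-\alpha_i\,T_{r-1}(\dots,\bar v_i',\dots).
\]
The $i^{\text{th}}$ argument of $T_{r-1}$ lies to the left of the cut in the first term, and to the right in the second. Hence $w_{2i-1}(T_r)\leq w_i(T_{r-1})+w_{i-1}(T_{r-1})$. By induction, the even cuts have rank at most $F_{r+1}$ and the odd cuts have rank at most $F_r+F_{r+1}=F_{r+2}$.
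\end{proof}

\subsection{Certifying a well-conditioned state}
The second item below is streaming antisymmetrization (cf.~\cite{BBC26}). We include a short analysis to keep the paper self-contained.

\begin{lemma}\label{lem:certify}
There are streaming tests on $\C^{r+1}$ that never reject a state of rank at most $r$, and that reject every state $\omega\succeq\frac{1}{4(r+1)}$ with probability at least $9/10$, using either
\begin{enumerate}
\item memory dimension $F_{r+2}$ and $O_r(1)$ copies, or
\item memory dimension $2^r$ and $O(r^3)$ copies.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first item, write $T_r$ as in Fact~\ref{fact:mps} and rescale each $A_t$ so that it defines a contraction on $\C^M\otimes\C^{r+1}$. Apply these contractions to $N=2^r$ successive copies, and reject if all succeed and the memory is then found in the state $\ket1$. If $\omega$ has eigenvalues $p_i$ and eigenvectors $e_i$, this happens with probability
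\[
c_r\sum_{i_1,\dots,i_N}p_{i_1}\cdots p_{i_N}\,|T_r(e_{i_1},\dots,e_{i_N})|^2
\]
for a constant $c_r>0$. The probability is zero if $\omega$ has rank at most $r$. If $\omega\succeq\frac1{4(r+1)}$, it is at least $c_r(4r+4)^{-N}\norm{T_r}_{\mathrm F}^2$, so $O_r(1)$ repetitions suffice.

For the second item, the memory holds a state on the antisymmetric subspace $\wedge^j\C^{r+1}$, which has dimension $\binom{r+1}{j}\leq2^r$. The level $j$ is stored classically and starts at zero. When a copy arrives, make the two-outcome projective measurement that asks whether all $j+1$ registers are antisymmetric. If they are, increase $j$. If not, discard the new register. The measurement commutes with permutations of the old registers, so these remain antisymmetric. Reject upon reaching $j=r+1$. All registers stay within the support of $\omega$, so this never happens if $\omega$ has rank at most $r$.

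On $\wedge^j\C^{r+1}\otimes\C^{r+1}$, the antisymmetric projector acts as $(\id-\sum_{i\leq j}\mathrm{SWAP}_{i,j+1})/(j+1)$. Let $\gamma$ be the sum of the $j$ single-register marginals of the memory. Then $\Tr\gamma=j$, and $\gamma\preceq\id$ by the Pauli exclusion principle. For $j\leq r$ and $\omega\succeq\frac1{4(r+1)}$, the level therefore increases with probability
\[
\frac{\Tr((\id-\gamma)\omega)}{j+1}\geq\frac{r+1-j}{4(r+1)(j+1)}\geq\frac1{4(r+1)^2},
\]
whatever the earlier outcomes. The expected number of copies until rejection is at most $4(r+1)^3$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of the upper bounds}
To produce a well-conditioned state, we need an estimate with multiplicative error. Estimates of this kind underlie adaptive tomography in fidelity~\cite{CHL23,FO24}. The version we use is proven in Appendix~\ref{app:learn}.

\begin{lemma}\label{lem:learn}
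Let $\rho$ be an unknown state, let $E$ be a known subspace of dimension at most $D$, and regard $\sigma=\Pi_E\rho\Pi_E$ as an operator on $E$. Let $\tau\leq1$ be a power of two and $\beta\in(0,1/2)$. Adaptive single-copy measurements on $O(D^4\log(D/\beta)/\tau)$ copies of $\rho$ produce an operator $B\succeq\tau$ on $E$ which, with probability at least $1-\beta$, satisfies
\begin{equation}\label{eq:estimate}
\sigma+\tau\preceq B\preceq2(\sigma+\tau).
\end{equation}
\end{lemma}

To \textit{probe} $\rho$ on $E$, we compute $B$ and then proceed in one of two ways.

\paragraph{Case i)} If at most $r$ eigenvalues of $B$ exceed $4\tau$, we return the span $U\subseteq E$ of the corresponding eigenvectors. When \eqref{eq:estimate} holds,
\begin{equation}\label{eq:loss}
\Tr\big((\Pi_E-\Pi_U)\rho\big)\leq\Tr\big((\Pi_E-\Pi_U)B\big)\leq4D\tau .
\end{equation}

\paragraph{Case ii)} Otherwise, let $Q\colon E\to\C^{r+1}$ take coordinates along $r+1$ orthonormal eigenvectors of $B$ with eigenvalues above $4\tau$. Since $B\succeq\tau$, the map $L=\sqrt\tau\,QB^{-1/2}\Pi_E$ is a contraction. We filter further copies with $L$ and pass the successes to one of the tests of Lemma~\ref{lem:certify}, which needs $N_0$ copies, say. Its verdict ends the whole test. If $20N_0/\tau$ attempts yield too few successes, we accept.

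\medskip
If $\rho$ has rank at most $r$ then so does $L\rho L^\dag$, for any $L$. Hence a probe never rejects such a state. On the other hand, in Case ii) the estimate \eqref{eq:estimate} gives $\frac12-\tau B^{-1}\preceq B^{-1/2}\sigma B^{-1/2}\preceq1$, and so
\[
\tau/4\preceq L\rho L^\dag\preceq\tau .
\]
The filter then succeeds with probability at least $(r+1)\tau/4\geq\tau/2$, and its output satisfies $\omega\succeq\frac{1}{4(r+1)}$. By Markov's inequality there are enough successes with probability at least $9/10$. Thus, given \eqref{eq:estimate}, Case ii) rejects with probability at least $8/10$.

\begin{proof}[Proof of Theorem~\ref{thm:rank}, second item]
Probe $\rho$ on $E=\C^d$ with $\beta=1/10$ and $\veps/(8d)\leq\tau<\veps/(4d)$, using the first test of Lemma~\ref{lem:certify}. Let $p_1\geq\dots\geq p_d$ be the eigenvalues of $\rho$. The normalized truncation of $\rho$ to its $r$ largest eigenvalues is at distance $\sum_{i>r}p_i$ from $\rho$. So if $\rho$ is $\veps$-far from $\Rank(r)$, then $p_{r+1}\geq\veps/d>4\tau$. In this case \eqref{eq:estimate} forces Case ii), and we reject with probability at least $7/10$. The number of copies is $O_{r,d}(1/\veps)$.
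\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ttns}]
Let $\psi$ be the input. For a non-root vertex $v$ with physical space $\calH_v$, let $\rho_v$ be the reduced state of $\psi$ on the subtree rooted at $v$. Set $\beta=1/(10n)$ and choose $\tau$ with $\veps^2/(8nD)<\tau\leq\veps^2/(4nD)$. Visit the non-root vertices with children before parents. At $v$, probe $\rho_v$ on
\[
E_v=\calH_v\otimes\bigotimes\nolimits_{c\text{ child of }v}U_c ,
\]
where $U_c$ is the subspace returned at $c$. Since $\dim U_c\leq r$, we have $\dim E_v\leq D$. If every probe returns a subspace, accept. For $\psi\in\TTNS(G,r)$ each $\rho_v$ has rank at most $r$, so the test always accepts.

Suppose that all the estimates satisfy \eqref{eq:estimate} and that every probe returns a subspace. Extend all projectors by the identity on the remaining sites, and let $\Pi$ be the product of the $\Pi_{U_c}$ over the children $c$ of the root. The subspaces are nested, so $\Pi\preceq\Pi_{U_v}$ for every non-root $v$. Hence $\Pi\ket\psi$ has Schmidt-rank at most $r$ across every edge. Moreover,
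\[
\id-\Pi_{U_v}\preceq(\Pi_{E_v}-\Pi_{U_v})+\sum\nolimits_{c\text{ child of }v}(\id-\Pi_{U_c}),
\]
so by induction $\id-\Pi\preceq\sum_v(\Pi_{E_v}-\Pi_{U_v})$. By \eqref{eq:loss}, $1-\norm{\Pi\ket\psi}^2\leq4(n-1)D\tau<\veps^2$. After normalization, $\Pi\ket\psi$ is therefore a TTNS at distance less than $\veps$ from $\psi$.

Consequently, if $\psi$ is $\veps$-far and the estimates are correct, some probe enters Case ii). The test then rejects with probability at least $7/10$ overall. The estimates use $O(nD^4\log(nD)/\tau)$ copies. Case ii) occurs at most once and uses $O(N_0/\tau)$ copies. With $r$ qubits of memory $N_0=O(r^3)=O(D^3)$, since Case ii) requires $D>r$. With memory dimension $F_{r+2}$ we have $N_0=O_r(1)$. Both bounds follow.
\end{proof}

\section{Lower bounds on the memory}
\subsection{Every witness has Fibonacci width}
We now show that the construction in Lemma~\ref{lem:construct} is optimal.

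\begin{theorem}\label{thm:width}
Let $r\geq0$ and let $T\colon V^N\to\C$ be an $r$-witness. There is a $t\in[N]$ such that the smaller of $w_{t-1}(T),w_t(T)$ is at least $F_{r+1}$ and the larger is at least $F_{r+2}$.
\end{theorem}
\begin{proof}
We use induction on $r$. The case $r=0$ holds because $T\neq0$. Let $r\geq1$.

For $S\subseteq[N]$ and $u\in V$, let $T_{S,u}$ be the form in the arguments indexed by $S$ obtained by setting all other arguments equal to $u$. Call $S$ \textit{live} if $T_{S,u}\neq0$ for some $u$. The set $[N]$ is live. The empty set is not, since $T(u,\dots,u)=0$. Among the live sets of minimum size, choose $S$ to have the largest sum of elements, and fix $u$ such that $T':=T_{S,u}\neq0$. Adjoining $u$ to a list of vectors raises the dimension of their span by at most one, so $T'$ is an $(r-1)$-witness.

For $p\in S$, let $a_p$ and $b_p$ be the ranks of $T'$ across the cuts immediately before and immediately after its argument in position $p$. We claim that
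\begin{equation}\label{eq:sum}
w_{p-1}(T)\geq a_p+b_p\qquad\text{for every }p\in S.
\end{equation}
Write the arguments of $T'$ as $(\bm y,v,\bm z)$, where $v$ is in position $p$, and $\bm y$ and $\bm z$ fill the positions of $S$ before and after $p$. Define vectors in $V^{\otimes(p-1)}$ and $V^{\otimes(N-p+1)}$ as follows, placing $u$ in every position that is not mentioned.
\begin{itemize}
\item $L_1(\bm y)$ has $\bm y$ in its positions.
\item $L_2(\bm y,v)$ is the sum, over $q<p$ with $q\notin S$, of the tensors having $\bm y$ in its positions and $v$ in position $q$.
\item $R_1(v,\bm z)$ has $v$ in position $p$ and $\bm z$ in its positions.
\item $R_2(\bm z)$ has $\bm z$ in its positions.
\end{itemize}
By definition, $T(L_1(\bm y)\otimes R_1(v,\bm z))=T'(\bm y,v,\bm z)$. The set $S\setminus\{p\}$ is too small to be live, so
\[
T_{S\setminus\{p\},\,u+sv}(\bm y,\bm z)=0\qquad\text{for all }s\in\C.
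\]
The constant term of this polynomial in $s$ gives $T(L_1(\bm y)\otimes R_2(\bm z))=0$. Its linear term is a sum over the positions $q\notin S\setminus\{p\}$ in which $v$ can be placed. The summand with $q=p$ is $T'(\bm y,v,\bm z)$. Each summand with $q>p$ vanishes, because $(S\setminus\{p\})\cup\{q\}$ has the same size as $S$ and a larger sum, so it is not live. The summands with $q<p$ add up to $T(L_2(\bm y,v)\otimes R_2(\bm z))$, which therefore equals $-T'(\bm y,v,\bm z)$.

Now let all arguments range over a basis of $V$, and evaluate the bilinear form $T$ on the rows $L_1,L_2$ and the columns $R_1,R_2$. The resulting matrix is
\[
\begin{pmatrix}T'(\bm y\mid v,\bm z)&0\\ \ast&-T'(\bm y,v\mid\bm z)\end{pmatrix},
\]
where the bar separates row indices from column indices. The diagonal blocks have ranks $a_p$ and $b_p$. A block triangular matrix has rank at least the sum of these, which proves \eqref{eq:sum}.

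In particular $w_{p-1}(T)\geq2$, so $p\geq2$. We next bound the two neighbouring cuts. Substituting $u$ for some arguments cannot increase a rank, so $w_p(T)\geq b_p$. If $p-1\notin S$, the same reasoning gives $w_{p-2}(T)\geq a_p$. If $p-1\in S$, then \eqref{eq:sum} applied to $p-1$ gives $w_{p-2}(T)\geq b_{p-1}=a_p$. Hence, for every $p\in S$,
\[
w_{p-2}(T)\geq a_p,\qquad w_{p-1}(T)\geq a_p+b_p,\qquad w_p(T)\geq b_p .
\]
By the induction hypothesis for $T'$, some $p\in S$ has $\min\{a_p,b_p\}\geq F_r$ and $\max\{a_p,b_p\}\geq F_{r+1}$. For this $p$ we have $w_{p-1}(T)\geq F_{r+2}$, and one of its two neighbours is at least $F_{r+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}, first item]
Fix a rejecting record. For each nonzero subspace $W$ of dimension at most $r$, this record has probability zero on the state $\Pi_W/\dim W$. By \eqref{eq:record} and multilinearity, each coordinate of $A_N(v_N)\cdots A_1(v_1)\ket1$ vanishes whenever $v_1,\dots,v_N\in W$. Each coordinate is a form of width at most $M<F_{r+2}$, so by Theorem~\ref{thm:width} it is identically zero. Hence the record has probability zero on every input.
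\end{proof}

\begin{remark}
A multilinear form is the same thing as a homogeneous noncommutative polynomial, and its width is that of the narrowest algebraic branching program computing it~\cite{Nis91}. In this language, Theorem~\ref{thm:width} says that a nonzero polynomial of width less than $F_{r+2}$ remains nonzero when its variables are replaced by suitable linear forms in $r$ variables. The bound is sharp and depends neither on the degree nor on the original number of variables.
\end{remark}

\subsection{Lower bound for Schmidt-rank}
On a pure input, a test can correlate its measurements of the second subsystem across copies. By Theorem~\ref{thm:qubit}, this really does evade the threshold. The following proof shows that it is unlikely to succeed before the test has used on the order of $\sqrt d$ copies.

\begin{proof}[Proof of Theorem~\ref{thm:sr}]
Put $a=2r$ and $\calH=\C^a\otimes\C^d$. Consider an $N$-copy test with memory dimension $M$ that always accepts $\SR(r)$. We first show that it rejects a Haar-random pure state with probability at most $aM^2N^2/d$.

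Fix a record $x$. The $M^2$ entries of $A_t(\psi)$ are linear forms on $\C^a\otimes\C^d$, so together they involve only a subspace of $\C^d$ of dimension at most $aM^2$. Let $Y_t$ be the span of these subspaces over the first $t$ steps, with $Y_0=\{0\}$. Then $Y_t$ depends only on $x_1,\dots,x_t$, and $\dim Y_t\leq taM^2$. Let $Z_t=Y_t\cap Y_{t-1}^\perp$ and $\psi_t=(\id\otimes\Pi_{Z_t})\psi$, so that $A_t(\psi)=\sum_{s\leq t}A_t(\psi_s)$. Define
\[
f_x(\psi)=A_N(\psi)\cdots A_1(\psi)\ket1,\qquad g_x(\psi)=A_N(\psi_N)\cdots A_1(\psi_1)\ket1 .
\]
The only permutation $\pi$ of $[N]$ with $\pi(t)\leq t$ for all $t$ is the identity. Hence $g_x$ is exactly the part of $f_x$ that has degree one in each of $\psi_1,\dots,\psi_N$. Equivalently,
\begin{equation}\label{eq:phase}
g_x(\psi)=\E_{\bm\theta}\Big[e^{-i(\bm\theta_1+\dots+\bm\theta_N)}f_x\big((\id\otimes U_{\bm\theta})\psi\big)\Big],
\end{equation}
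where the phases $\bm\theta_t$ are independent and uniform, and the unitary $U_{\bm\theta}$ acts as $e^{i\bm\theta_t}$ on $Z_t$ and as the identity on $Y_N^\perp$.

Suppose $x$ is rejecting. Then $f_x$ vanishes on all vectors of Schmidt-rank at most $r$, and by \eqref{eq:phase} so does $g_x$. Fix $z_t\in Z_t$ for each $t$, and substitute $\psi=\sum_tv_t\otimes z_t$. We find that $A_N(v_N\otimes z_N)\cdots A_1(v_1\otimes z_1)\ket1$ vanishes whenever $v_1,\dots,v_N\in\C^a$ span at most $r$ dimensions. Its coordinates are forms in $v_1,\dots,v_N$ of width at most $M$, so they vanish identically by Theorem~\ref{thm:width}. Since the $z_t$ were arbitrary, $g_x=0$ for every rejecting record.

Let $\bm\xi$ be a standard complex Gaussian vector in $\calH$. Its direction is Haar-random and independent of its norm, and $\E\norm{\bm\xi}^{2N}=\prod_{t=0}^{N-1}(ad+t)$. By \eqref{eq:phase}, Jensen's inequality and unitary invariance, $\E\norm{f_x(\bm\xi)}^2\geq\E\norm{g_x(\bm\xi)}^2$. The acceptance probability on a Haar-random state is therefore
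\begin{equation}\label{eq:accept}
\frac{\sum_{x\text{ accepting}}\E\norm{f_x(\bm\xi)}^2}{\prod_{t=0}^{N-1}(ad+t)}\geq\frac{\sum_{\text{all }x}\E\norm{g_x(\bm\xi)}^2}{\prod_{t=0}^{N-1}(ad+t)} .
\end{equation}
The components $\bm\xi_t$ are independent, so $\E\norm{g_x(\bm\xi)}^2=\norm{G_{x_1\dots x_N}}_{\mathrm F}^2$. Here the maps $G_{x_1\dots x_t}\colon\calH^{\otimes t}\to\C^M$ are defined by $G_{\emptyset}=\ket1$ and
\[
G_{x_1\dots x_t}=K_{x_1\dots x_t}\big(G_{x_1\dots x_{t-1}}\otimes\id_a\otimes\Pi_{Y_{t-1}^\perp}\big).
\]
We have replaced $\Pi_{Z_t}$ by $\Pi_{Y_{t-1}^\perp}$, which is allowed because $A_t$ vanishes on $\C^a\otimes Y_t^\perp$. The operator in parentheses does not depend on $x_t$. Summing over the outcomes of the instrument thus gives
\[
\sum\nolimits_{x_t}\norm{G_{x_1\dots x_t}}_{\mathrm F}^2=a\,(d-\dim Y_{t-1})\,\norm{G_{x_1\dots x_{t-1}}}_{\mathrm F}^2 .
\]
Hence the right-hand side of \eqref{eq:accept} is at least
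\[
\prod_{t=0}^{N-1}\frac{\max\{0,\,ad-ta^2M^2\}}{ad+t}\geq1-\sum_{t=0}^{N-1}\frac{t(a^2M^2+1)}{ad}\geq1-\frac{aM^2N^2}{d},
\]
as claimed.

It remains to check that a Haar-random state is usually far from $\SR(r)$. Its reduced state $\bm\rho$ on $\C^a$ satisfies $\E\Tr\bm\rho^2=(a+d)/(ad+1)\leq1/a+1/d$. By Markov's inequality, $\norm{\bm\rho-\id/a}_{\mathrm F}^2\leq4/d$ with probability at least $3/4$. In that event, the $r$ largest eigenvalues of $\bm\rho$ sum to at most $1/2+2\sqrt{r/d}\leq3/4$. This sum is the largest squared overlap with a state in $\SR(r)$, so the state is $1/2$-far. A successful test therefore rejects with probability at least $\frac34\cdot\frac23=\frac12$, which forces $2rM^2N^2/d\geq1/2$.
\end{proof}

The same bound holds for $\TTNS(G,r)$ whenever two adjacent vertices have physical dimensions at least $2r$ and $d$. One places the bipartite state on these vertices and a fixed product state on the others.

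\section{Testing varieties with one qubit of memory}
Near a singular point, the defining equations of a variety can be much smaller than the distance to it. We therefore choose a new equation after magnifying the variety. The next lemma, proven in Appendix~\ref{app:poly}, shows that this can be done uniformly. The \textit{degree} of a variety is the sum of the degrees of its irreducible components.

\begin{lemma}\label{lem:poly}
Let $X\subset\C^m$ be an affine variety of degree at most $\delta$, all of whose points have norm at least $a>0$. There is a polynomial $g$ of degree at most $\delta$ that vanishes on $X$ and satisfies $g(0)=1$ and $|g(z)|\leq\big(1+(2\delta)^m\norm z/a\big)^{\delta}$ for all $z\in\C^m$.
\end{lemma}

We also need to evaluate a polynomial with a two-dimensional memory. As in~\cite{SSS09}, it is enough to obtain a multiple of it.

\begin{lemma}\label{lem:evaluate}
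Let $\delta\geq1$, let $\mu_1,\dots,\mu_J$ be all the monomials of degree $\delta$ in $y=(y_0,\dots,y_m)$, and let $f=\sum_jc_j\mu_j$ with $|c_j|\leq C$. There is a streaming test with one qubit of memory which, on $2\delta J$ copies of a unit vector $y\in\C^{m+1}$, rejects with probability
\[
(1+C)^{-2J}\,\big|y_0^{\delta(J-1)}\mu_1(y)\cdots\mu_J(y)\,f(y)\big|^2 .
\]
\end{lemma}
\begin{proof}
The contraction $\ket1\bra1\otimes\bra i+\ket2\bra2\otimes\bra k$ consumes one copy and multiplies the memory by $\diag(y_i,y_k)$. Using $2\delta$ such steps and one constant matrix of norm at most $1+C$, we can apply $(1+C)^{-1}$ times
\[
\begin{pmatrix}y_0^\delta&0\\0&\mu_j\end{pmatrix}
\begin{pmatrix}1&0\\c_j&1\end{pmatrix}
\begin{pmatrix}\mu_j&0\\0&y_0^\delta\end{pmatrix}
=\mu_j\begin{pmatrix}y_0^\delta&0\\c_j\mu_j&y_0^\delta\end{pmatrix}.
\]
The product of these matrices over $j\in[J]$ has lower left entry $y_0^{\delta(J-1)}\mu_1\cdots\mu_Jf$. Reject if every step succeeds and the memory is finally found in the state $\ket2$.
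\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qubit}]
We may assume that $\calP$ is a nonempty proper variety of pure states in $\C^{m+1}$. Let $\delta$ be its degree. All constants below depend only on $m$ and $\delta$. By Cauchy's estimates, the polynomials supplied by Lemma~\ref{lem:poly} for $a=1/2$ have bounded coefficients. So there is a constant $\eta\in(0,1/2]$ such that each of them satisfies $|g(z)|\geq1/2$ whenever $\norm z\leq\eta$.

The test first performs single-copy tomography on $O(1/\veps^2)$ copies of the input $\psi$. This yields a pure state $\phi$ that is within $\eta\veps/2$ of $\psi$ with probability at least $9/10$. If $\phi$ is at distance less than $\veps/2$ from $\calP$, accept. Otherwise, choose orthonormal coordinates in which $\phi=(1,0,\dots,0)$, and let
\[
X=\{z\in\C^m:\ (1,\veps z)\text{ is proportional to a state in }\calP\}.
\]
This is an affine variety of degree at most $\delta$. The state proportional to $(1,\veps z)$ is within $\veps\norm z$ of $\phi$, so every point of $X$ has norm at least $1/2$. Let $g$ be given by Lemma~\ref{lem:poly}, and put
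\[
f(y)=y_0^\delta\,g\big(y_1/y_0-1,\dots,y_m/y_0-1\big).
\]
This is a homogeneous polynomial of degree $\delta$ with bounded coefficients. Filter further copies with the contraction
\[
L\colon(\psi_0,\psi_1,\dots,\psi_m)\mapsto\frac{1}{2\sqrt{m+1}}\big(\veps\psi_0,\ \veps\psi_0+\psi_1,\ \dots,\ \veps\psi_0+\psi_m\big).
\]
Pass the successes to a constant number of runs of the test in Lemma~\ref{lem:evaluate}, and reject if any run rejects. Accept if none does, or if $O(1/\veps^2)$ attempts yield too few successes.

Let $y$ be the normalized output of the filter. If $\psi_0\neq0$, write $\psi=\psi_0\cdot(1,\veps z)$. Then
\[
y=y_0\cdot(1,1+z_1,\dots,1+z_m)\qquad\text{and}\qquad f(y)=y_0^\delta g(z).
\]
Suppose $\psi\in\calP$. Either $\psi_0=0$, in which case $y_0=0$, or $z\in X$, in which case $f(y)=0$. In both cases the probability in Lemma~\ref{lem:evaluate} is zero. This holds for every $\phi$, so the test has one-sided error.

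Suppose instead that $\psi$ is $\veps$-far and that the tomography succeeded. Then $\phi$ is at distance at least $\veps/2$ from $\calP$, and we have $|\psi_0|\geq1/2$ and $\norm z\leq\eta$. The filter succeeds with probability at least $\veps^2/(16(m+1))$. Every coordinate of $y$ has modulus at least $1/(3\sqrt{m+1})$, and $|g(z)|\geq1/2$. Each run therefore rejects with probability bounded below by a positive constant. With suitable constants, there are enough successes with probability at least $9/10$, and some run rejects with probability at least $9/10$. The test rejects with probability at least $7/10$.
\end{proof}

To see that the qubit is needed, note that for $M=1$ the amplitude in \eqref{eq:record} on $\psi^{\otimes N}$ is a product of linear forms in $\psi$. If it vanishes on an irreducible variety, then so does one of its factors. If the variety spans the Hilbert space, that factor is zero.

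\section{Few-copy tests and singularities}
For a variety $\calP$, let $P_\ell$ be the projector onto the span of $\{\psi^{\otimes\ell}:\psi\in\calP\}$. We use the following result of Lovitz and Lowe.

\begin{fact}[{\cite[Theorem~1.3 and Lemma~2.1]{LL24}}]\label{fact:adaptive}
Let $\calP$ be an irreducible variety. Consider an adaptive test that makes $k$ rounds of $\ell$-copy measurements, with no quantum memory between rounds, and always accepts states in $\calP$. Its largest acceptance probability on $\veps$-far states is at least the largest value of $\norm{P_\ell\,\psi^{\otimes\ell}}^{2k}$ over $\veps$-far states $\psi$.
\end{fact}

Inside the symmetric subspace, the orthogonal complement of the image of $P_\ell$ is identified with the space $I_\ell$ of homogeneous polynomials of degree $\ell$ that vanish on $\calP$.

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Suppose $\calP$ is smooth. Choose $\ell$ at least as large as the degrees of a set of generators of its ideal, and let $f_1,f_2,\dots$ be an orthonormal basis of $I_\ell$. The test $P_\ell$ rejects $\psi$ with probability $R(\psi)=\sum_i|f_i(\psi)|^2$, which vanishes only on $\calP$. At each point of $\calP$, the common kernel of the differentials of the $f_i$ is the tangent space. So $R$ has a positive definite Hessian in the normal directions. Since $\calP$ is a compact submanifold of a compact space, $R(\psi)$ is at least a constant times the squared distance from $\psi$ to $\calP$. Repeating the test $O_{\calP}(1/\veps^2)$ times proves the first item.

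Now let $\phi$ be a singular point, and work in the affine chart $\phi+\phi^\perp$ with origin $\phi$. The Zariski tangent space has dimension greater than $\dim\calP$, whereas the tangent cone has dimension equal to $\dim\calP$~\cite[Lectures~14 and~20]{Har92}. Choose a unit vector $v\perp\phi$ in the former but not the latter, and let $\psi_s=(\phi+sv)/\sqrt{1+s^2}$.

There is a $c>0$ such that $\psi_s$ is $cs$-far from $\calP$ for all small $s>0$. Otherwise there would be $s_j\to0$ and points $\phi+z_j$ of $\calP$ with $z_j/s_j\to v$. The lowest-degree homogeneous part of any polynomial vanishing on $\calP$ in this chart would then vanish at $v$, placing $v$ in the tangent cone.

Every $f\in I_\ell$ vanishes at $\phi$, and so does its derivative in the direction $v$. Hence the image of $P_\ell$ contains both $\phi^{\otimes\ell}$ and $\sum_i\phi^{\otimes(i-1)}\otimes v\otimes\phi^{\otimes(\ell-i)}$. Only the terms of $\psi_s^{\otimes\ell}$ with at least two factors $v$ can therefore be rejected, and
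\[
1-\norm{P_\ell\,\psi_s^{\otimes\ell}}^2\leq\binom\ell2s^4 .
\]
Take $s=\veps/c$. By Fact~\ref{fact:adaptive}, a successful $k$-round test has $k\binom\ell2s^4\geq2/3$. It therefore uses $k\ell=\Omega_{\calP}(1/(\ell\veps^4))$ copies.
\end{proof}

\begin{remark}\label{rem:few}
For trees, the hard instance of~\cite[Section~4]{LL24} gives more. Let $r\geq2$ and $\veps\leq1/\sqrt6$, and give each vertex $v$ physical dimension $(2r-1)^{\deg v}$. That work constructs an $\veps$-far state which $P_\ell$ accepts with probability at least $q^{n-1}$. Here $q$ is the probability that a word of $\ell$ independent letters, each differing from the letter $1$ with probability $\theta=4\veps^2/(n-1)$, has no strictly decreasing subsequence of length $r+1$. Such a subsequence contains $r$ letters other than $1$, so $1-q\leq(\ell\theta)^r$. Since $\TTNS(G,r)$ is irreducible, Fact~\ref{fact:adaptive} shows that $\ell$-copy tests need $\Omega_r\big(n^{r-1}/(\ell^{r-1}\veps^{2r})\big)$ copies. On a path with the same physical dimensions, Theorem~\ref{thm:ttns} uses $O_r(n^2\log n/\veps^2)$.
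\end{remark}

\appendix
\section{Deferred proofs}
\subsection{Estimation with multiplicative error}\label{app:learn}
\begin{proof}[Proof of Lemma~\ref{lem:learn}]
Write $\tau=2^{-J}$. For $s=1,\frac12,\dots,\tau$ we maintain an operator $B\succeq s$ which, unless an estimate has failed, satisfies $\sigma+s\preceq B\preceq2(\sigma+s)$. For $s=1$ take $B=2\id$.

Given $B$ at $s=2^{-j}>\tau$, let $X=B^{-1/2}\sigma B^{-1/2}\preceq\id$. For a unit vector $v\in E$, the operator $sB^{-1/2}\ket v\bra vB^{-1/2}$ is a valid measurement operator. Its outcome has probability $s\bra vX\ket v\leq s$. Put $\beta_j=2^{j-J}\beta$. By a Chernoff bound, $O(D^2\log(D/\beta_j)/s)$ copies determine $\bra vX\ket v$ to within $1/(64D)$, except with probability $\beta_j/D^2$. Do this for the at most $D^2$ vectors $e_k$, $(e_k+e_l)/\sqrt2$ and $(e_k+ie_l)/\sqrt2$, where $k<l$ and $(e_k)$ is an orthonormal basis of $E$. We obtain every entry of $X$ to within $1/(16D)$, and hence a Hermitian $\widehat X$ within $1/16$ of $X$ in operator norm. Then $\widehat\sigma=B^{1/2}\widehat XB^{1/2}$ satisfies
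\[
\pm(\widehat\sigma-\sigma)\preceq B/16\preceq(\sigma+s/2)/4 .
\]
It follows that $B'=\frac43(\widehat\sigma+s/2)$ lies between $\sigma+s/2$ and $\frac53(\sigma+s/2)$, as required for the next stage. If $B'\succeq s/2$ does not hold, an estimate has failed, and we use $B'=2\id$ instead.

The total failure probability is at most $\sum_{j<J}\beta_j\leq\beta$. The number of copies is
\[
\sum_{j<J}O\big(D^42^j(\log(D/\beta)+J-j)\big)=O(D^4\log(D/\beta)/\tau).\qedhere
\]
\end{proof}

\subsection{A well-conditioned equation}\label{app:poly}
We use three standard facts~\cite{Har92,Hei83,Mum76}. The closure of the image of an irreducible variety under a linear projection is irreducible, and has no larger dimension or degree. A proper irreducible projective variety of degree at most $\delta$ lies in a hypersurface of degree at most $\delta$. Finally, the image of a complex variety under a polynomial map has the same Zariski and Euclidean closures.

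\begin{proof}[Proof of Lemma~\ref{lem:poly}]
If $X$ is empty, take $g=1$. By multiplying the polynomials obtained for the components, we may assume $X$ is irreducible. Since $0\notin X$, we have $\dim X\leq m-1$. We use induction on $m$.

Suppose $\dim X=m-1$, which includes the case $m=1$. Then $X$ is the zero set of a polynomial $g$ of degree at most $\delta$, and we can normalize $g(0)=1$. For $z\neq0$, factor $g(tz)=\prod_i(1-t/t_i)$. Each root satisfies $|t_i|\geq a/\norm z$, so $|g(z)|\leq(1+\norm z/a)^\delta$.

Suppose $\dim X\leq m-2$. Projecting from the origin maps $X$ into a proper subvariety of $\mathbb P^{m-1}$ of degree at most $\delta$. So some nonzero homogeneous polynomial $h$ of degree at most $\delta$ vanishes on $X$. Let $u$ maximize $|h|$ on the unit sphere. For a unit vector $w\perp u$, the function $\theta\mapsto h(u\cos\theta+w\sin\theta)$ is a trigonometric polynomial of degree at most $\delta$ whose modulus is largest at $\theta=0$. By Bernstein's inequality its derivative is at most $\delta|h(u)|$ in modulus, so it has no zero with $|\theta|<1/\delta$. Every $z\in X$ is a scalar multiple of a vector $u\cos\theta+w\sin\theta$ with $0\leq\theta\leq\pi/2$. Hence the orthogonal projection $\pi$ onto $u^\perp$ satisfies
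\[
\norm{\pi z}\geq\sin(1/\delta)\norm z\geq a/(2\delta)\qquad\text{for all }z\in X .
\]
The closure of $\pi(X)$ is an irreducible variety in $u^\perp\cong\C^{m-1}$ of degree at most $\delta$, and its points have norm at least $a/(2\delta)$. If $g'$ is the polynomial given for it by induction, then $g=g'\circ\pi$ has the required properties.
\end{proof}

\end{document}
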